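# Data Discovery from Refused Similarity Score Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity-score interface tells a client the distance from a probe to the nearest record. To stop clients from reconstructing an $n$-dimensional database, Altiparmak et al. recommended answering at most $n$ probes per nearest record and refusing the rest. We ask how small this quota must be. We assume exact real scores, unrestricted probe positions, and records in a unit ball with a known minimum separation. With quota $n$, a randomized client still discovers every record exactly, in every $\ell_p$ norm with $1<p<\infty$. In the Euclidean norm, quota $n-1$ prevents exact discovery of randomly perturbed records. However, no positive quota prevents approximate discovery of a database whose width has a known positive lower bound. With quota $k$ and the other parameters fixed, $O(\varepsilon^{-(n+1)/k})$ probes locate all records to within $\varepsilon$. When each record answers only once, the exponent $n+1$ is optimal. Both attacks succeed with any prescribed probability below one.

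## 1 Introduction

Owners of numeric databases often offer similarity search in place of the data itself. Two kinds of interface are distinguished in [1, 10]:

- **Reply Model.** The client receives the records nearest to its probe.
- **Score Model.** The client receives only the distance to the nearest record.

Neither interface hides the data. Altiparmak et al. [1] discover an $n$-dimensional database with minimum separation $c$ from the scores of a grid of $O_n(c^{-n})$ probes. In the plane, Dickerson, Eppstein and Goodrich [4] discover $N$ records from $O(N)$ scores that carry record labels, and approximate the Voronoi diagram from labels alone. In the Reply Model, Black and So [3] prove that the worst-case cost is $\Theta(N\kappa)$, where $\kappa$ is the kissing number of the norm. All these attacks assume that every probe is answered.

The study [1] closes with a defence. Its decoding step takes $n+1$ scores of one record, so it proposes that the owner count the probes having the same nearest record and refuse them after the first $n$. We call this the *quota rule*, and allow an arbitrary quota $k$ in place of $n$. To our knowledge, the question of which quotas are safe has not been studied.

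Kenthapadi, Mishra and Nissim [6] showed that refusals can leak information in statistical databases. The difficulty here is that a refusal can only be exploited near the border between refused and answered probes, and every crossing of that border spends part of a quota. With $k=1$, the whole life of the database yields $N$ unlabelled scores for $nN$ unknown coordinates. Neither ordinary trilateration nor bisection is available.

Our contributions are the following. All but the first concern the Euclidean norm.

- The recommended quota $n$ permits exact discovery with $2^{O(n)}N\log(4/c)$ probes, in every $\ell_p$ norm with $1<p<\infty$ (Theorem 1).
- Every quota $k\ge1$ permits discovery to accuracy $\varepsilon$ with $O(\varepsilon^{-(n+1)/k})$ probes, given a lower bound on the width of the database. The client uses the values of only $n+1$ scores in total (Theorem 2).
- On randomly perturbed databases, a quota $k<n$ prevents exact discovery and forces $\Omega(\varepsilon^{-(n-k)/k})$ probes (Theorem 3).
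- For $k=1$, a geometric argument raises this lower bound from $\varepsilon^{-(n-1)}$ to the optimal $\varepsilon^{-(n+1)}$ (Theorem 4).

## 2 Methods

The database $D$ consists of $N\ge1$ records in the unit ball of $\mathbb R^n$, where $n\ge2$. Distinct records are at distance at least $c\in(0,1]$. The client knows $c$ but not $N$. Comparing volumes gives $N\le N_0:=(3/c)^n$.

On a probe $x\in\mathbb R^n$, the database selects a nearest record $y$. If $y$ has answered fewer than $k$ probes, it *answers* with the score $\|x-y\|$. Otherwise the probe is *refused*. A record is *fresh* before its first answer and *exhausted* after its $k$th. All records start fresh, and the client sees neither labels nor counters. The algorithms of this section tolerate any rule for ties. We count probes, and allow exact real computation between them.

We write $B(x,r)$ for a closed ball, $e_1,\dots,e_n$ for the coordinate vectors, and $\eta\in(0,1)$ for the permitted failure probability. We begin with the decoding step of [1], from which one probe can be saved.

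**Lemma 1.** *Let $1<p<\infty$ and $h>0$. If $y_n>x_n$, then the $\ell_p$ distances from $y$ to $x,x+he_1,\dots,x+he_{n-1}$ determine $y$.*

*Proof.* Call the distances $r_0,\dots,r_{n-1}$. For $1\le i<n$,
$$r_i^p-r_0^p=|x_i-y_i+h|^p-|x_i-y_i|^p .$$
The right side is strictly increasing in $x_i-y_i$, because $|t|^p$ is strictly convex. This determines $y_i$. Then $r_0$ determines $|y_n-x_n|$, and the sign is known. ∎

### 2.1 Exact Discovery under the Recommended Quota

To apply Lemma 1, we approach every record from below. Sweeping was used in [4], as was the elimination of a mirror solution along the edge of the bounding box. Here the sweep eliminates the mirror solution for every record, so no answer is spent on verification.

Let $U$ be a $\frac1{10}$-net of the $\ell_p$ ball $B(0,3)$. A maximal separated set gives $|U|\le61^n$. The *tasks* of a record $q$ are the balls
$$B(q+su,\;s/10),\qquad u\in U,\quad s\in\{c,2c,4c,\dots\},\quad s\le2 .$$
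The *height* of a task is the largest last coordinate of its points.

**Algorithm 1.** The Sweep Algorithm

1. Begin with the single pending task $B(-3e_n,1)$.
2. Take a pending task of least height, and probe a uniformly random point $x$ in it.
3. If the probe is refused, delete the task.
4. Otherwise probe $x+he_1,\dots,x+he_{n-1}$ and decode a record by Lemma 1. Probe $x$ another $k-n$ times. Save the record and add its tasks.
5. Return to step 2 while a task is pending.

**Theorem 1.** *Let $1<p<\infty$ and $k\ge n$. For a suitable $h=h(n,p,c,\eta)>0$, with probability at least $1-\eta$, Algorithm 1 outputs exactly $D$ after at most $1+N\bigl(k+61^n\log_2(4/c)\bigr)$ probes.*

*Proof.* Call $x$ *good* if its distances to any two records differ by more than $2h$. All points of $B(x,h)$ then have the same unique nearest record. Suppose first that every point drawn in step 2 is good. We show that before each iteration:

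1. the saved records are exactly the exhausted ones, and all others are fresh;
2. every fresh record $y$ has a pending task of height less than $y_n$.

Both statements hold initially. If they hold, the chosen $x$ lies below every fresh record. An answer therefore leads to the correct decoding and exhaustion of one record, which preserves (1).

The first probe is answered, so afterwards some record is saved. To prove (2), let $q$ be the saved record nearest to $y$, and choose a scale with $s\le\|y-q\|<2s$. The point $y-(s/4)e_n$ is within $3s$ of $q$. Hence some task of $q$ lies within $s/5$ of that point. Every $x$ in this task satisfies
$$x_n\le y_n-s/20,\qquad \|x-y\|\le 9s/20 .$$
Its distance from every saved record is at least $11s/20$. No probe in this task can have been refused, so the task is still pending.

By (2), the algorithm stops only when all records are saved. Each iteration deletes a task with one probe or saves a record with $k$ probes. This gives the stated count.

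It remains to choose $h$. All tasks lie in $B(0,8)$ and have radius at least $c/10$. We claim that the volume of
$$\{x\in B(0,8): \bigl|\|x-y\|-\|x-y'\|\bigr|\le2h\}$$
tends to zero with $h$, uniformly over pairs in the unit ball with $\|y-y'\|\ge c$. Otherwise compactness and Fatou's lemma would give a pair whose bisector has positive volume. But if $y_i\ne y_i'$, then $\|x-y\|^p-\|x-y'\|^p$ is strictly monotone in $x_i$, so the bisector is null.

The number of pairs of records, and the number of draws up to the first bad one, are bounded in terms of $n$ and $c$. A union bound finishes the proof. ∎

### 2.2 Locating a Wall with Few Answers

From now on the norm is Euclidean, written $|\cdot|$. Let $V(q)$ be the closed Voronoi cell of a record $q$. The *wall* between two records is their bisecting hyperplane.

Reflection in a wall exchanges its two records, a fact long used to recover sites from Voronoi diagrams [2]. Under a quota it has a second use. A score given by $y$ close to the wall is nearly a distance to $q$. Thus the quota of $y$ can be spent on measuring a record that is already exhausted.

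We find a wall by inflating a sphere of probes inside the refused region. Each answer narrows the next search, as in the classical egg-dropping puzzle [7, Chapter 2]. Fix $\delta\le1/4$, and put $\delta_j=\delta^j$ and $\tau=\delta^k$. Let $U_j$ be a maximal $\delta_j$-separated set of unit vectors.

**Algorithm 2.** Inflate at centre $z$ with radius $\rho$

1. For $j=1,\dots,k$:
   - List pairs $(t,u)\in\delta_j^2\mathbb Z\times U_j$. For $j=1$, take those with $1\le t\le3$. For $j>1$, take those with $|t-t_{j-1}|\le4\delta_{j-1}^2$ and $|u-u_{j-1}|\le4\delta_{j-1}$.
   - Probe the points $z+\rho tu$ in order of nondecreasing $t$. Stop at the first answer, and call its pair $(t_j,u_j)$. If there is no answer, return *clear*.
2. Return the last probe $x$, its score $r$, and $\hat\nu=u_k$.

We write $\sigma$ for the reflection in the hyperplane through $x$ with normal $\hat\nu$.

**Lemma 2.** *Suppose that every record is fresh or exhausted. Let $q$ be exhausted, $|z-q|\le R$ and $\rho\le1$, and assume:*

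*(a) $B(z,\rho)\subseteq V(q)$;*

*(b) on $B(z,4\rho)$, the record $q$ is strictly nearer than every other exhausted record.*

*If $\delta$ is small enough in terms of $c$ and $R$, then Algorithm 2 makes $O_n(k\delta^{-(n+1)})$ probes and has one of two outcomes.*

*(i) Every probe is refused, and $B(z,2\rho)\subseteq V(q)$.*

*(ii) One fresh record $y$ becomes exhausted, and no other record answers. The returned $x$ lies in $B(z,4\rho)$, on the closed side of the wall of $q,y$ containing $y$. With $\nu=(y-q)/|y-q|$,*
$$|\hat\nu-\nu|\le3\tau,\qquad \bigl|r-|x-q|\bigr|\le8\tau^2,\qquad |\sigma(q)-y|=O_R(\tau). \tag{1}$$

*Proof.* Each stage lists $O(\delta^{-2})$ values of $t$ and, by packing, $O_n(\delta^{-(n-1)})$ directions. This proves the count.

For each initially fresh $y$, write its wall with $q$ as $\nu_y\cdot(x-z)=\rho a_y$, where $\nu_y=(y-q)/|y-q|$. By (a), $a_y\ge1$. Moreover,
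$$y=q+2\bigl(\nu_y\cdot(z-q)+\rho a_y\bigr)\nu_y. \tag{2}$$
Consider a pair $(t,u)$ with $0<t\le4$. If $y$ answers it, then $t\,u\cdot\nu_y\ge a_y$. If $t\,u\cdot\nu_y>a_y$ for some initially fresh $y$, then by (b) it is not refused. Here we use that no further record can be exhausted before the $k$th answer.

For $y$ with $a_y\le3$, define its *witness* $(t^*,u^*)$ at stage $j$ as follows. Let $t^*$ be the least multiple of $\delta_j^2$ that is at least $a_y+3\delta_j^2$, and choose $u^*\in U_j$ within $\delta_j$ of $\nu_y$. Then $t^*<a_y+4\delta_j^2\le4$, and
$$t^*u^*\cdot\nu_y\ge t^*(1-\delta_j^2/2)\ge t^*-2\delta_j^2>a_y .$$
Hence a witness is never refused.

If stage 1 has no answer, then every $a_y$ exceeds 2, since otherwise a witness would be listed. Together with (b), this gives (i).

Otherwise, let $y$ give the first answer, and put $a=a_y$ and $\nu=\nu_y$. No witness precedes this answer, so
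$$a\le t_1\le a_{y'}+4\delta^2\quad\text{for every initially fresh }y'. \tag{3}$$
We prove by induction that $y$ gives the answer at stage $j$, and that
$$a\le t_j\le a+4\delta_j^2,\qquad |u_j-\nu|\le3\delta_j. \tag{4}$$
When $y$ answers, the bound on $u_j$ follows from the bound on $t_j$, because $u_j\cdot\nu\ge a/t_j\ge1-4\delta_j^2$. Thus (3) settles $j=1$.

For $j>1$, the induction hypothesis shows that all listed $t$ lie in $(0,4]$ and that the witness of $y$ is listed. Some record $y'$ therefore answers with $t_j\le a+4\delta_j^2$. By (3),
$$a-4\delta^2\le a_{y'}\le t_j\le a+4\delta^2 .$$
It follows that $u_j\cdot\nu_{y'}\ge1-8\delta^2$, and so $|u_j-\nu_{y'}|\le4\delta$. Also $|u_j-\nu|\le7\delta$, by the definition of the list. Formula (2) now gives $|y-y'|=O_R(\delta)<c$. Hence $y'=y$, which proves (4).

At stage $k$, the distance from $x$ to the wall is at most $\rho(t_k-a)\le4\tau^2$. Points of the wall are equidistant from $q$ and $y$, which gives the second bound in (1). The third follows by comparing (2) with $\sigma(q)=q+2((x-q)\cdot\hat\nu)\hat\nu$. ∎

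### 2.3 Discovery of the Whole Database under Any Quota

The *width* of $D$ is the least width of a slab containing it. It is positive exactly when the records do not lie in one hyperplane. Assume that the client knows a lower bound $w\in(0,1]$ on the width. Put
$$\gamma=\frac{\eta}{nN_0^2},\qquad S=\frac5w,\qquad \rho=\min\Bigl\{\frac{c^2}{400},\ \frac{\gamma^n}{10\,n!\,(S+1)^{n-1}}\Bigr\}.$$
Let $Z$ be a finite $\rho$-net of the unit ball, contained in that ball.

A *walk* along a segment calls Algorithm 2, with radius $\rho$, at successive points at most $\rho$ apart, including both endpoints. It stops at the first call that does not return *clear*. Outcome (i) at one centre supplies hypothesis (a) at the next.

The first record will be located from the answers of $n$ of its neighbours. All other records will be found by reflection.

**Algorithm 3.** The Mirror Algorithm

1. Draw $x_0$ uniformly from the unit ball and probe it $k$ times. Call the score $r_0$.
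2. For $j=1,\dots,n$, choose a unit vector $v_j$ orthogonal to $\hat\nu_1,\dots,\hat\nu_{j-1}$. Walk from $x_0$ to $x_0+Sv_j$. If nothing is found, walk from $x_0$ to $x_0-Sv_j$. Call the result $x_j,r_j,\hat\nu_j,\sigma_j$.
3. Solve for $\hat q_0$ the equations
$$2(x_j-x_0)\cdot\hat q_0=|x_j|^2-|x_0|^2-r_j^2+r_0^2\qquad(1\le j\le n).$$
Save $\hat q_0,\sigma_1(\hat q_0),\dots,\sigma_n(\hat q_0)$.
4. For every saved $\hat q$ and every $\zeta\in Z$, walk from $\hat q$ to $\zeta$. Before each call at a centre $z$, check that $|z-\hat q'|\ge|z-\hat q|+11\rho$ for every other saved $\hat q'$, and abandon the walk if this fails. If a walk returns a reflection $\sigma$, save $\sigma(\hat q)$ and restart step 4.
5. When a complete pass finds nothing, output the saved points.

**Theorem 2.** *Let $k\ge1$ and $0<\varepsilon<1$, and let $D$ have width at least $w$. For a suitable $\delta$, with probability at least $1-\eta$, Algorithm 3 outputs one estimate per record, each with error at most $\varepsilon$, after $O(\varepsilon^{-(n+1)/k})$ probes. The implied constant depends only on $n,k,c,w,\eta$.*

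*Proof.* Constants in this proof may depend on $n,k,c,w,\eta$. We take $\tau=\delta^k$ to be a sufficiently small constant multiple of $\varepsilon$, so that in particular $3S\tau\le\rho$. We apply Lemma 2 with $R=S+2$.

*The first record.* A uniform point of the unit ball lies within $\gamma$ of a given hyperplane with probability at most $n\gamma$. Hence, with probability at least $1-\eta$, the point $x_0$ is farther than $\gamma$ from every wall. Assume this. Step 1 then exhausts a single record $q_0$, and $B(x_0,\gamma)\subseteq V(q_0)$.

*Its neighbours.* Suppose that the first $j-1$ rounds of step 2 exhausted records whose walls with $q_0$ have normals $\nu_1,\dots,\nu_{j-1}$. By (1), $|\nu_i\cdot v_j|\le3\tau$ for $i<j$. Every centre in round $j$ therefore stays on the side of $q_0$ of these walls, at distance more than $\gamma-3S\tau>4\rho$. So Lemma 2 applies throughout the round with $q=q_0$.

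By the width assumption, some record $y$ and some $v\in\{v_j,-v_j\}$ satisfy $(y-q_0)\cdot v\ge w/2$. At $z=x_0+Sv$,
$$|z-y|^2-|z-q_0|^2\le4-Sw<0 .$$
This endpoint is outside $V(q_0)$, so the round must end with outcome (ii).

*Trilateration.* Consider the matrix with entries $\nu_i\cdot(x_j-x_0)$. All entries have absolute value at most $S+1$. The diagonal entries are at least $\gamma$, since $x_j$ lies on or beyond the $j$th wall. The entries with $i<j$ have absolute value at most $3S\tau+4\rho\le5\rho$. Every nonidentity permutation uses such an entry, so the determinant is at least
$$\gamma^n-5\rho\,n!\,(S+1)^{n-1}\ge\gamma^n/2 .$$
As $|\det(\nu_1,\dots,\nu_n)|\le1$, the matrix with rows $x_j-x_0$ has an inverse of norm $O(1)$.

The record $q_0$ solves the system in step 3 with $|x_j-q_0|$ in place of $r_j$. By (1), $|\hat q_0-q_0|=O(\tau^2)$. A reflection is an isometry, so (1) also gives
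$$|\sigma(\hat q)-y|\le|\hat q-q|+O(\tau) \tag{5}$$
whenever Lemma 2 has outcome (ii).

*The remaining records.* We maintain that the saved points correspond to the exhausted records, and that all other records are fresh. Each estimate involves at most $N_0$ applications of (5). Its error is thus $O(\tau)$, which we make at most $\min(\rho,\varepsilon)$.

A walk in step 4 starts with $B(\hat q,\rho)\subseteq B(q,c/2)\subseteq V(q)$, which is hypothesis (a). The check gives
$$|x-q'|-|x-q|\ge11\rho-2\rho-8\rho>0\qquad(x\in B(z,4\rho)),$$
which is hypothesis (b). Lemma 2 therefore preserves the invariant.

Suppose that a fresh record $y$ remains. Let $q$ be the exhausted record nearest to $y$, and put $m=q+\frac34(y-q)$. For any other exhausted $q'$, the affine function $|z-q'|^2-|z-q|^2$ is at least $c^2$ at $q$ and nonnegative at $y$. On the segment $[q,m]$ it is at least $c^2/4$, and so $|z-q'|-|z-q|\ge c^2/16$ there.

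Choose $\zeta\in Z$ within $\rho$ of $m$. The walk from $\hat q$ to $\zeta$ stays within $\rho$ of $[q,m]$. It passes every check, since $c^2/16-4\rho\ge11\rho$. Its endpoint is strictly nearer to $y$ than to $q$, so the walk must find a record. Thus the algorithm stops only when every record has an estimate.

There are at most $N_0$ passes, and hence $O(1)$ calls of Algorithm 2. Each costs $O(\delta^{-(n+1)})=O(\varepsilon^{-(n+1)/k})$ probes. ∎

## 3 Lower Bounds and Results

The lower bounds hold near every database with at least two records. Take $N\ge2$ points at mutual distance at least $8\mu$, and let $Q_1,\dots,Q_N$ be the balls of radius $\mu$ about them. A *perturbed database* has independent records $y_i$, uniform in $Q_i$. If the centres lie in the open unit ball, with separation above $c$ and width above $w$, then for small $\mu$ every outcome satisfies the assumptions of Theorem 2.

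The client knows the balls, so for $\varepsilon\le\mu$ it can label accurate estimates as $\hat y_i$. Ties are broken by index, and strategies are Borel measurable. By fixing its random choices, we may take the client to be deterministic. In the proofs we rescale so that $\mu=1$. The letter $C$ denotes positive constants depending only on $n$.

### 3.1 Quotas below the Dimension

We first bound what the scores reveal when their order is fixed. A *schedule* is a fixed sequence of indices $i_1,\dots,i_m$. At step $t$, a probe $x_t$ is chosen from the earlier scores, and $|x_t-y_{i_t}|$ is revealed.

**Lemma 3.** *Let the $y_i$ be independent and uniform in unit balls $Q_i$, for any $N\ge1$. Suppose that each index occurs at most $k\le n-1$ times in a schedule. For any estimates computed from its scores, any index set $I$ and any $\varepsilon\le1$,*
$$\Pr\bigl[\,|\hat y_i-y_i|\le\varepsilon\text{ for all }i\in I\,\bigr]\le C^N\varepsilon^{(n-k)|I|}.$$

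*Proof.* Let each $\Sigma_i$ be either $\mathbb R^n$ or a round sphere, of dimension $d_i$, with its $d_i$-dimensional measure. A ball of radius $b$ cuts from $\Sigma_i$ a set of measure at most $Ab^{d_i}$, where $A=A(n)$. For spheres this follows from the monotonicity of surface area of convex bodies.

Suppose that index $i$ occurs $m_i\le d_i-1$ times. We show by induction on $m=\sum m_i$ that the success set in $\prod(\Sigma_i\cap Q_i)$ has measure at most
$$\pi^mA^N\prod_{i\in I}\varepsilon^{d_i-m_i}.$$
For $m=0$ the estimates are constant, and the bound holds.

Let the first probe $x$ concern index $i$. If $|x-\cdot|$ is constant on $\Sigma_i$, omit the step and apply induction. Otherwise its level sets, apart from at most two points, are the $(d_i-1)$-spheres at constant intrinsic distance from a pole. The measure on $\Sigma_i$ is the integral of their measures with respect to this distance. On $\Sigma_i\cap Q_i$ the distance varies by at most $\pi$, since a shortest arc is at most $\pi/2$ times its chord. Apply induction on each level set and integrate.

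Taking every $\Sigma_i=\mathbb R^n$ proves the lemma. ∎

**Theorem 3.** *Let $k\le n-1$, and let the database be perturbed. A client that halts and outputs a finite list has probability zero of listing any record exactly. A client that makes at most $M$ probes and finds all records to within $\varepsilon\le\mu$, with probability at least $1/2$, satisfies*
$$M+1\ge C^{-1}(\mu/\varepsilon)^{(n-k)/k}.$$

*Proof.* The *pattern* of a run specifies the times at which each record answers. Runs of at most $M$ probes have at most $(M+1)^{kN}$ patterns.

A pattern defines a schedule: simulate the client, supply the prescribed record's distance at each prescribed time, and supply refusals at all other times. Whenever the real run has this pattern, it agrees with the simulation. By Lemma 3, the success probability is at most $\bigl(C(M+1)^k\varepsilon^{n-k}\bigr)^N$. This proves the second statement.

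For the first, apply Lemma 3 with $I=\{i\}$ and let $\varepsilon\to0$. Then take the countable union over $M$, patterns, records and positions in the output list. ∎

### 3.2 The Optimal Exponent for One Answer per Record

For $k=1$, Theorem 3 gives the exponent $n-1$. To gain two more powers of $\varepsilon$, we use the shape of the information in a refusal.

Each refused probe removes a ball from the possible positions of a fresh record. A single score locates the record only if the newly removed piece has small cross-sections. The next lemma shows that a sequence of balls cannot keep cutting off pieces of width $\varepsilon$ and depth much greater than $\varepsilon^2$.

**Lemma 4.** *Let $Q$ be a unit ball, and let $B_1,\dots,B_M$ be open balls with centres $x_t$ and radii $R_t\ge3$. Put*
$$A_t=(Q\cap B_t)\setminus\bigcup_{s<t}B_s .$$
*Let $G_t\subseteq A_t$ be Borel sets such that the intersection of $G_t$ with each sphere centred at $x_t$ lies in a ball of radius $\varepsilon$. Then, for $1\le K\le\varepsilon^{-1/2}$,*
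$$\sum_t\operatorname{vol}G_t\le C\bigl(K^{-1}+K^3M\varepsilon^{n+1}\bigr).$$

*Proof.* Put $\lambda=K\varepsilon$ and $H=K\lambda^2$, so that $\lambda^2\le H\le\lambda\le1/K$. Let $T(y)$ be the first $t$ with $y\in B_t$, or $\infty$ if there is none. Polar coordinates give, for every interval $J$,
$$\operatorname{vol}\{y\in G_t:|y-x_t|\in J\}\le C\varepsilon^{n-1}\operatorname{length}(J). \tag{6}$$

We discard three parts of the sets $G_t$.

- The points with $|y-x_t|\ge R_t-H$ have total volume at most $CMH\varepsilon^{n-1}=CK^3M\varepsilon^{n+1}$.
- The points with $|y-x_t|<1$ have total volume at most $C\varepsilon^{n-1}\le C/K$. Indeed, such a point forces $Q\subseteq B_t$, so only one index contributes.
- The points within $\lambda$ of the boundary of $Q$ have volume at most $C\lambda\le C/K$.

Let $G$ be the union of what remains. It suffices to prove $\operatorname{vol}G\le C/K$.

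For $y\in G\cap G_t$, consider the vectors $v$ with
$$|v|\le\lambda,\qquad \Bigl|v\cdot\frac{y-x_t}{|y-x_t|}\Bigr|\le H/2 .$$
The resulting pairs $(y,v)$ have $2n$-dimensional measure at least $C^{-1}\lambda^{n-1}H\operatorname{vol}G$. For each pair, $y\pm v\in Q$ and
$$\bigl||y\pm v-x_t|-|y-x_t|\bigr|\le H/2+\lambda^2/2\le H. \tag{7}$$
Thus $y\pm v\in B_t$. Either one of these two points belongs to $A_t$, or both were covered before time $t$. We bound the two kinds of pair separately.

*Pairs with $y+v\in A_t$ or $y-v\in A_t$.* Fix the displaced point $y'\in Q$. It determines $t=T(y')$. By (6) and (7), the possible $y$ have volume at most $CH\varepsilon^{n-1}$. These pairs therefore have measure at most $CH\varepsilon^{n-1}$.

*Pairs with $T(y+v)<T(y)$ and $T(y-v)<T(y)$.* Fix $v$ with $0<|v|\le\lambda$, and a line $\ell$ parallel to $v$. Let $P$ be the set of $y\in\ell\cap Q$ satisfying these two inequalities. Let $b(\ell)$ count the indices $s$ for which the chord $\ell\cap B_s$ is nonempty and lies entirely in $A_s$. We claim that
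$$\operatorname{length}(P)\le2\lambda(1+b(\ell)). \tag{8}$$

Choose a maximal subset of $P$ with mutual distances greater than $\lambda$. Let $y,y'$ be consecutive points of it, in the direction of $v$. The segment $[y,y']$ contains $y+v$ and $y'-v$. Hence the minimum $s$ of $T$ on this segment is smaller than both $T(y)$ and $T(y')$.

The chord $\ell\cap B_s$ meets the segment but contains neither endpoint, so it lies inside the segment. By the minimality of $s$, it lies in $A_s$. Different consecutive pairs give different chords. The maximal subset thus has at most $1+b(\ell)$ points, which proves (8).

We now average $b$. Put $\theta=v/|v|$. The midpoint of a counted chord lies in the hyperplane $x_s+\theta^\perp$. The chord has length at most 2 and $R_s\ge3$, so the midpoint also lies in
$$A_s^+=\{z\in A_s:|z-x_s|\ge1\}.$$
Parametrize the lines parallel to $\theta$ by $\theta^\perp$, and let $\theta$ be uniform on the unit sphere. Polar coordinates about each $x_s$ give
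$$\mathbb E_\theta\int_{\ell\parallel\theta}b(\ell)\,d\ell
\le\sum_s\mathbb E_\theta\operatorname{vol}_{n-1}\bigl(A_s^+\cap(x_s+\theta^\perp)\bigr)
=C\sum_s\int_{A_s^+}\frac{dz}{|z-x_s|}\le C,$$
because the sets $A_s$ are disjoint subsets of $Q$. Integrate (8) over the lines meeting $Q$, and then over $|v|\le\lambda$. The pairs of the second kind have measure at most $C\lambda^{n+1}$.

Combining the estimates,
$$\operatorname{vol}G\le C\,\frac{H\varepsilon^{n-1}+\lambda^{n+1}}{\lambda^{n-1}H}=C\bigl(K^{-(n-1)}+K^{-1}\bigr).$$
Since $n\ge2$, the lemma follows. ∎

**Theorem 4.** *Let $k=1$, and let the database be perturbed. If $\varepsilon\le\mu/(CN^2)$, then any client that makes at most $M$ probes and finds all records to within $\varepsilon$, with probability at least $1/2$, satisfies*
$$M\ge\frac{1}{CN^4}\Bigl(\frac\mu\varepsilon\Bigr)^{n+1}.$$

*Proof.* Pad the run to exactly $M$ probes. Theorem 3 excludes $M=0$. The first probe is answered, so some record gives the last answer of the run. We bound the probability that this record is $y_i$ and that its estimate is accurate.

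Fix all records except $y_i$, and run the client on the database without $y_i$. This produces fixed probes $x_1,\dots,x_M$. Let $R_t$ be the distance from $x_t$ to that database, and let $B_t$ be the open ball of radius $R_t$ about $x_t$. The other records are at distance at least 6 from $Q_i$, so every $B_t$ meeting $Q_i$ has radius at least 3. Ignore the remaining balls, and define $A_t$ as in Lemma 4 with $Q=Q_i$.

Almost surely $y_i$ lies on none of the spheres $\partial B_t$. The real run then agrees with the run without $y_i$ until the first $t$ with $y_i\in B_t$, at which time $y_i$ answers. If this is the last answer, all later responses are refusals. In that case
$$\hat y_i=f_t(|x_t-y_i|)$$
for a function $f_t$ independent of $y_i$. Success therefore requires $y_i$ to lie in one of the sets
$$G_t=\{y\in A_t:\ |y-f_t(|x_t-y|)|\le\varepsilon\}.$$

These sets satisfy the hypothesis of Lemma 4. Averaging over the other records and summing over $i$ gives
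$$\tfrac12\le CN\bigl(K^{-1}+K^3M\varepsilon^{n+1}\bigr).$$
We may assume $C\ge1$. Taking $K=4CN$, and then enlarging the constant, proves the theorem. ∎

Table 1 collects the Euclidean results. It concerns success probability at least $1/2$, with $n,k,c,w$ fixed and with $c,w$ small enough to admit a perturbed database.

**Table 1.** Worst-case cost of discovery under the quota rule, as $\varepsilon\to0$

| Quota | Exact discovery | Probes for accuracy $\varepsilon$ |
|---|---|---|
| $k=1$ | impossible | $\Theta(\varepsilon^{-(n+1)})$ |
| $2\le k<n$ | impossible | $\Omega(\varepsilon^{-(n-k)/k})$ and $O(\varepsilon^{-(n+1)/k})$ |
| $k\ge n$ | possible | bounded independently of $\varepsilon$ |

## 4 Discussion

In the Euclidean norm, the quota recommended in [1] is exactly the smallest one that permits exact discovery. For a database of positive width, a smaller quota charges only a polynomial price for accuracy. In the plane, this settles the dependence on $\varepsilon$ for every quota: two answers per record reveal the database exactly, and one answer reveals it at cost $\Theta(\varepsilon^{-3})$.

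A change to the rule does limit accuracy. Suppose that an exhausted record is *retired*, so that each probe receives its distance to the nearest record that is not exhausted. Refusals then occur only after all records are exhausted. Dropping records whose budgets are spent is familiar from individual privacy accounting [5, 11]. Here it gives a guarantee without noise.

**Corollary 1.** *Suppose that exhausted records are retired, ties are broken by index, and $k\le n-1$. Let one record be uniform in a ball of radius $\mu$, and let all other records be fixed and known to the client. For $\varepsilon\le\mu$, and for any number of probes, the probability of estimating that record to within $\varepsilon$ is at most*
$$C(kN+1)^k(\varepsilon/\mu)^{n-k}.$$

*Proof.* Only the first $kN$ probes are answered. The times at which the unknown record answers have at most $(kN+1)^k$ possibilities. These times and its scores determine the whole run. Apply Lemma 3 to this single record, and sum over the possibilities. ∎

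Retirement has a cost, since later scores may exceed the true distance to the database. For $N=1$ the two rules coincide, so the corollary also shows that the width assumption in Theorem 2 cannot simply be deleted. Our use of that assumption, probing orthogonally to the directions already found, resembles the recovery of affine spans in [3, 9].

We have not determined the exponent for $2\le k<n$, and the mirror argument is specific to the Euclidean norm. The constants in our algorithms grow quickly with the dimension, and we report no experiments. The results concern what the quota rule can guarantee. They do not show that the attacks are practical in high dimensions, as attacks on unrestricted linear decision boundaries can be [8].
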